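\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Lb}{\mathcal{L}_{\beta}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Equivariance for Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation lets a neural network learn a symmetry that is not built into its architecture. Dong, Flinth and Gerken made this precise for Bayesian neural networks trained by variational inference. With an invariant prior and an exponential family closed under the group, the loss is invariant and its gradient is equivariant. If the induced action is orthogonal, gradient descent preserves the symmetric parameters. Their proof rests on a structure theorem for closed exponential families. We give a self-contained proof, less than a page long, that needs no such theorem. Both the loss and the natural parameter are prior expectations computed from one function, the log-ratio of the variational distribution to the prior, and the group acts on this function by substitution. The argument yields an explicit formula for the induced action and does not use volume preservation.
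\end{abstract}

\section{Introduction}

A symmetry of a learning task can be built into the model or presented to it through augmented data. The second option leaves the architecture untouched, but any guarantee must then come from the training dynamics. For Bayesian neural networks (BNNs), such a guarantee is the main result of Dong, Flinth and Gerken \cite[Theorem~3.7]{DFG}. It gives conditions under which a variational distribution that starts out symmetric remains so during gradient descent.

Two facts lie behind their theorem: the loss is invariant, and the group acts affinely on the natural parameters. In \cite{DFG} these have separate proofs. Most of the work goes into the second, which is obtained by characterizing the exponential families that are closed under a group.

The aim of this note is to obtain both facts from a single identity. An invariant prior $p_0$ is a natural reference measure, so we describe the variational distribution $q_\eta$ by $w_\eta=\log(q_\eta/p_0)$. Transforming $q_\eta$ then only transforms the argument of $w_\eta$. The loss is a prior expectation that this substitution leaves unchanged, so it is invariant. The parameter $\eta$ is recovered from $w_\eta$ by linear regression, so it transforms affinely.

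This note contributes the following:
\begin{itemize}
\item We prove all four parts of \cite[Theorem~3.7]{DFG} from the definitions, including the affine form of the action on which its statement depends. No transformation law for the sufficient statistic, the base measure or the log-partition function is needed, and no Jacobian appears.
\item We express the induced action by covariances under the prior. As a by-product, one fixed preconditioner, which does not depend on the group, removes the orthogonality hypothesis.
\end{itemize}

\section{Related Work}

\paragraph{Augmentation and training dynamics.}
For non-Bayesian networks, Nordenfors, Ohlsson and Flinth \cite{NOF} give conditions under which the equivariant layers form an invariant set of the augmented gradient flow. The theorem of \cite{DFG} is the variational counterpart. Both papers pass from an invariant loss to the dynamics by the chain rule. We take that last step in the same way and claim no novelty for it.

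\paragraph{Symmetry in variational inference.}
Marks, Paccagnan and van der Wilk \cite{MPW} show that a unique minimizer of an $f$-divergence inherits the symmetries of the target when the variational family is stable under them. This corresponds to parts (i) and (iv) of the theorem below. Parts (ii) and (iii) also require the form of the action on the parameters.

\paragraph{Exponential families under group actions.}
That this action is affine is classical. It follows from the uniqueness of minimal representations up to affine maps \cite[Lemma~8.1]{BN}, and it underlies the theory of exponential transformation models \cite{BBJJ}. For finite sample spaces, Figueir\^edo, Ayta\c{c} and Molitor \cite[Proposition~3.2]{FAM} prove uniqueness by evaluating log-densities at suitably chosen points. A similar elimination appears in \cite[Appendix~C]{DFG}.

The tools that we use instead are also known. The log-ratio to a reference density is, up to centering, the chart of Pistone and Sempi \cite{PS}, whose behavior under transformations of the sample space is studied in \cite{PR}. Regression of a log-density on the sufficient statistic is the basis of the variational method of Salimans and Knowles \cite{SK}. The transformation rule for density ratios and the invariance of the Fisher metric are standard; see \cite[Lemma~3.2 and Proposition~3.3]{Cheng} for a recent account. Our contribution is to apply these tools at the invariant prior, where the two halves of the proof merge. None of the cited results is used as a black box.

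\section{Theory}

We first fix the setting (Section~\ref{sec:prelim}), then state the theorem and compare its proofs (Section~\ref{sec:main}), and finally discuss the orthogonality hypothesis (Section~\ref{sec:orth}).

\subsection{Preliminaries}\label{sec:prelim}

The notation follows \cite{DFG}.

\paragraph{Exponential families.}
Let $\mathcal Q=\{q_\eta\mid\eta\in H\}$ be a family of probability densities
\[
q_\eta(\theta)=h(\theta)\exp\big(\eta^\top T(\theta)-A(\eta)\big)
\]
on the weight space $\Theta$. We take $\mathcal Q$ to be \emph{regular}, meaning that $H\subseteq\R^k$ is open, and \emph{minimal}, meaning that $u^\top T$ is almost everywhere constant on $\{h>0\}$ only for $u=0$. Minimality makes $\eta\mapsto q_\eta$ injective. We use the same symbol for a density and its distribution.

\paragraph{Group actions and push-forward distributions.}
A group $G$ acts on $\Theta$ by measurable maps $\rho(g)$. For a function $F$ and a distribution $q$, write
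\[
F^g:=F\circ\rho(g)^{-1},\qquad (\mathcal T_g\#q)(B):=q(\rho(g)^{-1}B).
\]
The family is \emph{closed} if $\mathcal T_g\#q_\eta\in\mathcal Q$ for all $g$ and $\eta$. In that case
\[
q_{\phi_g(\eta)}=\mathcal T_g\#q_\eta
\]
defines a map $\phi_g:H\to H$ with inverse $\phi_{g^{-1}}$. We assume nothing about its form. The symmetric parameters are $H_G:=\{\eta\in H\mid\phi_g(\eta)=\eta\text{ for all }g\in G\}$.

\paragraph{Variational inference (VI).}
For a dataset $\mathcal D$ of size $N$, put $\ell(\theta):=-\frac1N\log p(\mathcal D\mid\theta)$. Given a prior $p_0$, the loss and the gradient descent update are
\[
\Lb(\eta):=\E_{q_\eta}[\ell]+\beta\KL(q_\eta\Vert p_0),\qquad
\mathcal U(\eta):=\eta-\alpha\nabla\Lb(\eta).
\]
We adopt the conventions implicit in \cite{DFG}. The loss is finite on $H$, and it is differentiable in statements that involve its gradient. The iteration $\eta^{(t+1)}=\mathcal U(\eta^{(t)})$ is considered for as long as it stays in the domain $H$.

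Expectations under the prior are denoted by $\E_0$, and
\[
\Cov_0(X,Y):=\E_0\big[(X-\E_0X)(Y-\E_0Y)^\top\big],\qquad \Sigma:=\Cov_0(T,T).
\]

\paragraph{Data augmentation.}
The likelihood is \emph{invariant} if $\ell^g=\ell$ for all $g$. This is a hypothesis of the theorem, and augmentation is one way to meet it \cite[Proposition~3.1]{DFG}. To see why, let $G$ be finite and let $\mathcal D$ consist of all pairs $(gx_i,gy_i)$, counted with multiplicity. Suppose that the network satisfies $f(gx;\theta)=gf(x;\rho(g)^{-1}\theta)$, and that $p(gy\mid gz)=p(y\mid z)$ for all network outputs $z$. Then, up to an additive constant,
\[
\ell(\theta)=-\frac1N\sum_i\sum_{g\in G}\log p\big(y_i\mid f(x_i;\rho(g)^{-1}\theta)\big),
\]
and transforming $\theta$ only permutes the terms of the inner sum.

\subsection{An invariant prior and likelihood induce equivariance}\label{sec:main}

Of the two numbered assumptions in \cite{DFG}, we need only the first.

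\begin{assumption}[Invariant prior]\label{ass:prior}
We have $p_0=q_{\eta_0}$ for some $\eta_0\in H$, and $\mathcal T_g\#p_0=p_0$ for every $g\in G$.
\end{assumption}

\begin{theorem}[Equivariance of VI, after Dong, Flinth and Gerken]\label{thm:main}
Let $\mathcal Q$ be regular, minimal and closed, let the likelihood be invariant, and let Assumption~\ref{ass:prior} hold. Then $\Sigma$ is positive definite, and each $\phi_g$ is the restriction to $H$ of the invertible affine map of $\R^k$
\begin{equation}\label{eq:affine}
\phi_g(\eta)=\eta_0+M_g^\top(\eta-\eta_0),\qquad M_g:=\Cov_0(T^g,T)\,\Sigma^{-1}.
\end{equation}
Moreover, the following hold for all $g\in G$ and $\eta\in H$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Loss.} $\Lb(\phi_g(\eta))=\Lb(\eta)$.
\item \textbf{Gradient and update.} $\nabla\Lb(\phi_g(\eta))=M_g^{-1}\nabla\Lb(\eta)$. If $M_g$ is orthogonal, then also $\mathcal U(\phi_g(\eta))=\phi_g(\mathcal U(\eta))$.
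\item \textbf{Symmetric parameters.} If every $M_g$ is orthogonal and $\eta^{(0)}\in H_G$, then all iterates $\eta^{(t)}$ lie in $H_G$.
\item \textbf{Minimizers.} The map $\phi_g$ sends minimizers of $\Lb$ to minimizers. A unique minimizer lies in $H_G$.
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}.

\paragraph{Comparison of the statements.}
In \cite{DFG}, $M_g$ denotes the matrix $M$ in a relation $T^g=MT+d$. Taking the covariance of this relation with $T$ gives $M=\Cov_0(T^g,T)\Sigma^{-1}$, so their matrix is ours. Theorem~\ref{thm:main} therefore contains \cite[Theorem~3.7]{DFG} in full. It omits their assumption that $\rho(g)$ preserves volume. That assumption is automatic for linear actions of finite groups, but our group need not be finite and its action need not be linear.

\paragraph{Comparison of the proofs.}
The original argument first derives the transformation law of $T$ by comparing pairs of natural parameters. It then derives the form of $\phi_g$ by comparing pairs of weights and solving a linear system at $k+1$ selected points \cite[Appendix~C]{DFG}. After that, it treats the two terms of the loss by separate changes of variables \cite[Appendix~D]{DFG}. One can shorten this by quoting the invariance of divergences and the uniqueness of minimal representations, but the elimination then sits inside the quoted result.

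In our proof, all of these steps are replaced by inserting the identity \eqref{eq:key} into the two formulas \eqref{eq:two}. Since we integrate against the prior, there are no points to select, and hence no need to avoid the null sets on which identities between densities may fail.

\subsection{Preconditioning in place of orthogonality}\label{sec:orth}

The same identity shows that $M_g$ is always orthogonal for a suitable inner product. It is the one determined by $\Sigma$, the Fisher information at the prior.

\begin{corollary}[Preconditioned descent]\label{cor:pre}
Under the hypotheses of Theorem~\ref{thm:main}, $M_g\Sigma M_g^\top=\Sigma$ for all $g\in G$. Parts (ii) and (iii) hold with no orthogonality assumption for the update
\[
\mathcal U_\Sigma(\eta):=\eta-\alpha\Sigma^{-1}\nabla\Lb(\eta).
\]
\end{corollary}

We prove this in Appendix~\ref{app:pre}. The update is Amari's natural gradient \cite{Amari} with the metric frozen at the prior, and it can be computed without knowing $G$. For the plain update, orthogonality cannot simply be dropped.

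\begin{example}[Gaussian means under a swap]
Let $G=\mathbb Z_2$ swap the coordinates of $\Theta=\R^2$. Take $p_0=h=\mathcal N(0,I)$, $T(\theta)=(\theta_1,2\theta_2)$ and $\ell(\theta)=\frac12\|\theta-(1,1)\|^2$ up to a constant. Then $q_\eta=\mathcal N((\eta_1,2\eta_2),I)$, so $H_G=\{\eta_1=2\eta_2\}$. We have $\nabla\Lb(0)=-(1,2)$ and $\Sigma=\operatorname{diag}(1,4)$. For $\alpha>0$, the step $\mathcal U(0)=\alpha(1,2)$ leaves $H_G$, whereas $\mathcal U_\Sigma(0)=\alpha(1,\frac12)$ stays in it.
\end{example}

\section{Conclusion and limitations}

Measured against an invariant prior, a variational distribution transforms by substitution. This one fact gives both the invariance of the loss and the affine action on natural parameters, and the equivariance theorem of \cite{DFG} then follows by the chain rule.

The argument uses that the invariant prior belongs to the family, as that theorem assumes. It does not replace the characterization in \cite[Theorem~3.2]{DFG}, which is of independent interest and requires no invariant member. Like the original theorem, ours concerns exact gradients in the natural parameters and makes no claim about the drift caused by minibatches or Monte Carlo estimates.

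\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Since $H$ is open, each $e^{\pm\varepsilon T_j}$ is $p_0$-integrable for small $\varepsilon>0$, so $\Sigma$ is finite. By minimality, $u^\top\Sigma u=\Var_0(u^\top T)>0$ for $u\ne0$. Consider the function, defined $p_0$-almost surely,
\[
w_\eta:=\log\frac{q_\eta}{p_0}=T^\top(\eta-\eta_0)-A(\eta)+A(\eta_0).
\]
It determines both the loss and the parameter:
\begin{equation}\label{eq:two}
\Lb(\eta)=\E_0\big[e^{w_\eta}(\ell+\beta w_\eta)\big],\qquad
\eta-\eta_0=\Sigma^{-1}\Cov_0(T,w_\eta).
\end{equation}
The first formula is the definition of $\Lb$. The second holds because covariances ignore constants.

Invariance of the prior says that any $F$ and $F^g$ have the same law under $p_0$. For every measurable $B$, it follows that
\[
\E_0\big[\mathbf 1_B\,e^{w_\eta^g}\big]
=\E_0\big[\mathbf 1_{\rho(g)^{-1}B}\,e^{w_\eta}\big]
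=q_\eta(\rho(g)^{-1}B)=q_{\phi_g(\eta)}(B).
\]
So $e^{w_\eta^g}$ is the density of $q_{\phi_g(\eta)}$ relative to $p_0$, that is,
\begin{equation}\label{eq:key}
w_{\phi_g(\eta)}=w_\eta^g\qquad p_0\text{-almost surely}.
\end{equation}

\paragraph{(i) Loss, and the affine action.}
Evaluate both formulas \eqref{eq:two} at $\phi_g(\eta)$, and use \eqref{eq:key} and $\ell=\ell^g$:
\begin{align*}
\Lb(\phi_g(\eta))&=\E_0\big[\big(e^{w_\eta}(\ell+\beta w_\eta)\big)^g\big]=\Lb(\eta),\\
\phi_g(\eta)-\eta_0&=\Sigma^{-1}\Cov_0(T,w_\eta^g)=\Sigma^{-1}\Cov_0(T,T^g)\,(\eta-\eta_0).
\end{align*}
These are (i) and \eqref{eq:affine}. The matrix $M_g$ is invertible because the affine map $\phi_g$ is injective on the open set $H$.

\paragraph{(ii) Gradient and update.}
Differentiating (i) gives $M_g\nabla\Lb(\phi_g(\eta))=\nabla\Lb(\eta)$, which is the first claim. If $M_g^{-1}=M_g^\top$, then by \eqref{eq:affine}
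\[
\mathcal U(\phi_g(\eta))=\phi_g(\eta)-\alpha M_g^\top\nabla\Lb(\eta)=\phi_g(\mathcal U(\eta)).
\]

\paragraph{(iii) Symmetric parameters.}
If $\eta\in H_G$, then (ii) gives $\phi_g(\mathcal U(\eta))=\mathcal U(\eta)$ for all $g$. Now induct on $t$.

\paragraph{(iv) Minimizers.}
If $\eta^*$ is a minimizer, so is $\phi_g(\eta^*)$ by (i). If there is only one minimizer, the two coincide.
\end{proof}

\section{Proof of Corollary~\ref{cor:pre}}\label{app:pre}

\begin{proof}
By \eqref{eq:key}, $w_{\phi_g(\eta)}$ and $w_\eta$ have the same variance under $p_0$. With $u=\eta-\eta_0$ and \eqref{eq:affine}, this reads $u^\top M_g\Sigma M_g^\top u=u^\top\Sigma u$. Both matrices are symmetric and $u$ ranges over a neighborhood of $0$, so $M_g\Sigma M_g^\top=\Sigma$. Equivalently, $\Sigma^{-1}M_g^{-1}=M_g^\top\Sigma^{-1}$. The gradient identity in Theorem~\ref{thm:main}(ii) now gives
\[
\mathcal U_\Sigma(\phi_g(\eta))=\phi_g(\eta)-\alpha M_g^\top\Sigma^{-1}\nabla\Lb(\eta)=\phi_g(\mathcal U_\Sigma(\eta)),
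\]
and (iii) follows as before.
\end{proof}

\end{document}
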